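# Minimax uniform rates for the conditional hazard function in the single functional index model with truncated data and discretely observed curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the hazard function of a left truncated response given a projection ⟨X,θ⟩ of a bounded functional covariate, uniformly in the index θ, the covariate and time. Each of the n curves is known only through m unbiased measurements of bounded variance, with m = ∞ for complete curves. Under independent truncation and small ball and Hölder conditions, we obtain an almost complete rate. For complete curves it sharpens the rate of Mekkaoui, Bouchentouf and Rabhi. For Sobolev balls of indices, linear small ball probabilities and uniform sampling times, we determine the minimax rate up to constants for all n and m. This gives the exact order of the number of measurements needed to match complete curves.

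*2020 Mathematics Subject Classification.* 62G05, 62G20, 62N02, 62R10.

*Keywords.* Conditional hazard function, discretely observed curves, functional single index model, minimax rate, truncated data.

## 1. Introduction

Functional data analysis treats curves as observations in an infinite-dimensional space [12]. Fully nonparametric rates are slow in such spaces, and a standard remedy is to let the covariate X act through one projection ⟨X,θ⟩ [7, 11]. The index θ is usually selected from the data, so one wants error bounds that hold for all candidate indices at once.

Ferraty *et al.* [10] obtained uniform rates for functional kernel estimators in terms of entropy. In the single index model, Belabbaci *et al.* [3] and Attaoui *et al.* [1] studied censored responses. Mekkaoui *et al.* [16, Proposition 4.1 and Theorem 4.3] treated left truncation. For the conditional hazard and density they state the uniform rate

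$$
O(h_K^a+h_H^b)+O_{a.co.}\left(\sqrt{\frac{\log d_n^{S}+\log d_n^{\Theta}}{nh_H\phi(h_K)}}\right). \tag{1}
$$

Here $d_n^S$ and $d_n^\Theta$ count the balls of radius $O(\log n/n)$ that cover the sets of covariates and indices.

These works assume complete curves. For discretely observed curves, optimal rates are known in linear problems; see Cai and Yuan [4] and Yan and Yao [23]. Delaigle *et al.* [8] studied deconvolution with repeated measurements. For binomial mixtures, Tian *et al.* [19] and Vinayak *et al.* [21] found the resolutions $1/m$ and $(m\log n)^{-1/2}$. Lee and Kennedy [14] recently obtained the minimax rates for a smooth mixing density at a point. These last four works concern a scalar latent variable, whereas we must handle an infinite-dimensional family of them simultaneously.

In this paper, the curves are bounded and each is measured m times, with errors of unknown law that may depend on the curve and the response. Theorem 3.2 gives a uniform rate under the small ball and smoothness conditions of Section 3. For m = ∞, it replaces $\log d_n^S$ in (1) by $\log n$ and reduces the entropy of the indices.

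Our main result, Theorem 4.1, concerns a Sobolev ball of indices of any order s > 0, linear small ball probabilities and uniform sampling times. The minimax uniform risk is then of exact order $\rho_{n,m}^a$, where

$$
\rho_{n,m}=n^{-1/\alpha}+(nm)^{-1/\beta}+\frac1m+\frac{1}{\sqrt{m\log(e+n^{2/\alpha}/m)}}, \tag{2}
$$

$$
\alpha=2a+1+\frac ab+\frac2{2s+1},\qquad \beta=1+\frac ab+\frac{a+1}{s}.
$$

The last two terms are of the type found in [14, 19, 21]. The first two are the cost of uniformity in θ. The second arises from combining uniformity with discrete observation, and for rough indices it determines how many measurements are needed.

Several tools are borrowed:

- local polynomial hazard estimation [17], in the ratio form valid under truncation (see [2]);
- unbiased estimation of polynomials [13], as used in [19, 21];
- the truncated means and Gaussian perturbations of Catoni [5] and Catoni and Giulini [6].

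We take the perturbation to be complex, so that it creates no bias. Complex noise was used for a related purpose by Stefanski [18]. For rough indices we add a projection onto the span of some of the noisy curves.

Section 2 defines the estimator and Section 3 gives its rate. Section 4 establishes optimality, which Section 5 illustrates. The lemmas are proved in Section 6.

## 2. Model, notations and estimators

Let $\mathcal H$ be a real separable Hilbert space and $(X,Y)$ a random element of $\mathcal H\times\mathbb R$. The truncation variable T is independent of $(X,Y)$. Write F and G for the distribution functions of Y and T, $a_F$ for the left endpoint of F, and $\mu=\mathbb P(T\le Y)$. We observe $n\ge6$ independent individuals from $\mathbb P^*=\mathbb P(\cdot\mid T\le Y)$.

Let $F_\theta(y|u)$, $f_\theta(y|u)$ and $h_\theta(y|u)$ be the distribution function, density and hazard of Y given $\langle X,\theta\rangle=u$. As in [16], the target is
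$$h(\theta,y,x)=h_\theta(y|\langle x,\theta\rangle),$$
and $F(\theta,y,x)$ and $f(\theta,y,x)$ are defined likewise. We write $\|\cdot\|_\infty$ for the supremum over $\Theta_{\mathcal H}\times S_{\mathbb R}\times S_{\mathcal H}$, where $S_{\mathbb R}$ is compact. Probabilities and expectations of suprema are outer ones.

For each individual we record $(Y,T)$ and m random linear forms $W_1,\dots,W_m$, each unbiased for $\langle X,\cdot\rangle$. They will be evaluated only on a finite-dimensional subspace. The main example is $\mathcal H=L^2[0,1]$ with

$$
\widetilde X_j=X(t_j)+\text{error},\qquad W_j(\theta)=\widetilde X_j\,\theta(t_j). \tag{3}
$$

When m = ∞, X itself is recorded and $1/m=0$.

The constants $a,b,\gamma,L,\varsigma$ and the function φ come from the assumptions of Section 3. The letters C and c denote positive constants that depend only on $a,b,\gamma,L,\varsigma,S_{\mathbb R}$, and in Section 4 also on s.

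**Covering the indices.** Choose a finite set $\mathcal N\subset\mathcal H$, a linear map $A:\mathbb R^d\to\mathcal H$ and $r\ge0$ such that every $\theta\in\Theta_{\mathcal H}$ lies within r of a point
$$\theta'=\nu+Az,\qquad \nu\in\mathcal N,\quad |z|\le1 .$$
Fix one such point for each θ. Given bandwidths $h_K$ and $h_H$, put

$$
\kappa=\log n+\log|\mathcal N|+\frac{\|A\|^2+\|A\|_{HS}^2/m}{h_K^2},\qquad
\lambda=\sqrt{\frac{\kappa}{nh_H\phi(h_K)}},\qquad \tau=\frac1{mh_K^2}.
$$

**Local moments.** Let $q=\lceil a+(\gamma+1)/2\rceil$, and let D be the largest odd integer not exceeding $1/h_K$. With $T_D$ the Chebyshev polynomial, set

$$
K(z)=\left(\frac{T_D(h_Kz/4L^2)}{z}\right)^{2q},\qquad P_i(z)=z^iK(z)\quad(0\le i<2a). \tag{4}
$$

These polynomials have degree at most $2q/h_K$.

Partition $\mathbb R$ into half-open cells of length $h_H$. For the cell I containing y, let $\iota(t)=(t-\inf I)/h_H$ and define the *marks*
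$$
N_j=\iota(Y)^j\mathbf 1_{\{Y\in I\}},\qquad R_j=\int_I\iota(t)^j\mathbf 1_{\{T\le t\le Y\}}\,dt\qquad(0\le j<2b).
$$
For a polynomial P from (4) and a mark V, put
$$\Phi(P,V;\theta,u)=\mathbb E^*\big[V\,P\big((\langle X,\theta\rangle-u)/h_K\big)\big].$$
Define a vector and a matrix, indexed by the integer pairs with $0\le i<a$ and $0\le j<b$, by
$$
\mathbf v_{(i,j)}=\Phi(P_i,N_j;\theta,u),\qquad \mathbf M_{(i,j),(i',j')}=\Phi(P_{i+i'},R_{j+j'};\theta,u).
$$

**The estimator.** Let $\Sigma_j$ be the j-th elementary symmetric polynomial in m variables. Extend the $W_j$ and $\langle X,\cdot\rangle$ complex-linearly. For $P(z)=\sum p_jz^j$ of degree at most m, set
$$
\widehat P(\vartheta,u)=\sum_jp_j\binom mj^{-1}\Sigma_j\left(\frac{W_1(\vartheta)-u}{h_K},\dots,\frac{W_m(\vartheta)-u}{h_K}\right).
$$
For m = ∞, set $\widehat P(\vartheta,u)=P((\langle X,\vartheta\rangle-u)/h_K)$.

Let $g=g_1+\mathrm i g_2$, where $g_1,g_2$ are independent standard Gaussian vectors in $\mathbb R^d$, conditioned on $\|Ag\|^2\le4\|A\|_{HS}^2$. With $\psi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$, define
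$$
\widehat\Phi(P,V;\theta',u')=\frac1{n\lambda}\sum_{l=1}^nE_g\,\psi\Big(\lambda V_l\operatorname{Re}\widehat P_l\big(\theta'+\kappa^{-1/2}Ag,\,u'\big)\Big).
$$
Take $u'$ to be a point of $(h_K/n)\mathbb Z$ nearest to $u=\langle x,\theta\rangle$. Replacing Φ by $\widehat\Phi$ gives $\widehat{\mathbf v}$ and $\widehat{\mathbf M}$, and we put

$$
\widehat h(\theta,y,x)=\sum_{j<b}\big(\widehat{\mathbf M}^{-1}\widehat{\mathbf v}\big)_{(0,j)}\,\iota(y)^j, \tag{5}
$$

with value 0 if $\widehat{\mathbf M}$ is singular.

## 3. Main results and assumptions

Let $a,b,\gamma>0$ and $L\ge2$. The following conditions are imposed for all $(\theta,y,x)\in\Theta_{\mathcal H}\times S_{\mathbb R}\times S_{\mathcal H}$ and all $|v|,|t|\le1/L$. We write $U=\langle X,\theta\rangle$ and $u=\langle x,\theta\rangle$.

**(H1)** $\|X\|,\|x\|,\|\theta\|\le L$. If m < ∞, the $W_j$ are adapted to a filtration with $\mathcal F_0=\sigma(X,Y,T)$, and for every $\vartheta\in\mathcal H$,
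$$\mathbb E[W_j(\vartheta)|\mathcal F_{j-1}]=\langle X,\vartheta\rangle,\qquad \operatorname{Var}[W_j(\vartheta)|\mathcal F_{j-1}]\le L^2\|\vartheta\|^2.$$

**(H2)** For all $\eta>0$ and $k\ge1$,
$$\phi(\eta)/L\le\mathbb P(|U-u|\le\eta)\le L\phi(\eta),\qquad \phi(k\eta)\le Lk^\gamma\phi(\eta).$$
If a > 1, there is also $\varsigma\in(0,1/2)$ such that $\phi(\varsigma\eta)\le\phi(\eta)/(2L^2)$ for $\eta\le1$.

**(H3)** Y has a density bounded by L. Moreover, $G(y+t)\ge1/L$ and $1-F_\theta(y+t|u+v)\ge1/L$.

**(H4)** There is a polynomial $p(v,t)=\sum_{i<a,\,j<b}p_{ij}v^it^j$, depending on $(\theta,y,x)$, with $|p_{ij}|\le L$ and
$$|h_\theta(y+t|u+v)-p(v,t)|\le L(|v|^a+|t|^b).$$

**(H5)** $G(a_F)\ge1/L$, and $F_\theta(y|u+v)$ is within $L|v|^a$ of a polynomial in v of degree less than a with coefficients bounded by L.

**Remark 3.1.** For $a,b\le1$, (H4) is a local Hölder condition. Condition (H2) holds with $\phi(\eta)=\min(\eta,1)$ when U has a density bounded above and below near u. The hazard estimator does not need the support gap in (H5). Unlike [16], we assume that X and the density of Y are bounded and that φ is doubling, and our estimator is different.

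**Theorem 3.2.** *Assume (H1)–(H4), $1/n\le h_K\le1/L$, $h_H\le1/L$ and $mh_K\ge2q$. There are constants $c,C,C_0$ such that, whenever*
$$\epsilon_n:=r/h_K+e^{C_0\tau}\lambda\le c,$$
*we have*
$$
\mathbb P^*\Big(\|\widehat h-h\|_\infty>C(h_K^a+h_H^b+\epsilon_n)\Big)\le Cn^{-2}.
$$
*In particular, this rate holds almost completely.*

*Proof.* Decompose
$$
\widehat\Phi(\theta',u')-\Phi(\theta,u)=\big[\widehat\Phi(\theta',u')-\Phi(\theta',u')\big]+\big[\Phi(\theta',u')-\Phi(\theta,u)\big].
$$
Lemma 3.6 below bounds the first bracket. By Lemma 3.5 and the mean value theorem, the second is at most $C(r/h_K+1/n)h_H\phi(h_K)$. Since $1/n\le C\lambda$, Lemma 3.7 concludes the proof. □

**Corollary 3.3.** *Assume (H1)–(H4), m = ∞ and $\phi(\eta)=O(\eta)$. Let $\Theta_{\mathcal H}$ be compact and covered by $d_n^\Theta$ balls of radius $O(\log n/n)$. If $h_K$, $h_H$ and the square root below tend to zero, then for a suitable covering,*
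$$
\|\widehat h-h\|_\infty=O(h_K^a+h_H^b)+O_{a.co.}\left(\sqrt{\frac{\log n+\min(\log d_n^\Theta,\,h_K^{-2})}{nh_H\phi(h_K)}}\right).
$$

*Proof.* For the first term of the minimum, let $\mathcal N$ be the set of centres and A = 0. For the second, let $\mathcal N=\{0\}$ and let $A/L$ be an isometry onto a subspace that approximates $\Theta_{\mathcal H}$ within 1/n. In both cases $r/h_K=O(\log n/(n\phi(h_K)))=O(\lambda)$. □

The summability condition (U5)(ii) of [16] forces $\log d_n^S+\log d_n^\Theta\ge c\log n$. Hence this bound is never of larger order than (1).

**Proposition 3.4.** *Under the conditions of Theorem 3.2 and (H5), there are estimators $\widehat F$ and $\widehat f$ such that, with probability at least $1-Cn^{-2}$,*
$$
\|\widehat F-F\|_\infty\le C\left(h_K^a+\frac r{h_K}+e^{C_0\tau}\sqrt{\frac\kappa{n\phi(h_K)}}\right),\qquad \|\widehat f-f\|_\infty\le C(h_K^a+h_H^b+\epsilon_n).
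$$

The proposition and the next three lemmas are proved in Section 6. In the lemmas we assume (H1)–(H4), the bandwidth conditions of Theorem 3.2 and $nh_H\phi(h_K)\ge1$. We write $Z=(U-u)/h_K$ and $w(z)=(1+|z|)^{-\gamma-1}$.

**Lemma 3.5.** *For real $|z|\le2L^2/h_K$, $\zeta\in\mathbb C$ and $j\ge0$,*
$$|P_i^{(j)}(z+\zeta)|/j!\le C\,(C/j)^j\,w(z)\,e^{C|\zeta|},$$
*where $(C/0)^0=1$. For such z and $i<a$, we have $|z|^a|P_i(z)|\le Cw(z)$. Also $K\ge c$ on $[-1,1]$, $\mu\ge c$ and $\phi(h_K)\ge ch_K^\gamma$. Finally, for every mark V,*
$$\mathbb E\,w(Z)\le C\phi(h_K),\qquad \mathbb E^*[w(Z)|V|]\le Ch_H\phi(h_K).$$

**Lemma 3.6.** *With probability at least $1-Cn^{-2}$,*
$$|\widehat\Phi(P,V;\theta',u')-\Phi(P,V;\theta',u')|\le Ce^{C_0\tau}\lambda h_H\phi(h_K)$$
*for all P, all marks of cells meeting $S_{\mathbb R}$, all $(\theta,x)$, and all $\theta'=\nu+Az$ with $\nu\in\mathcal N$, $|z|\le1$ and $\|\theta'-\theta\|\le2h_K$. The map A, and with it λ, may depend on the cell.*

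**Lemma 3.7.** *Suppose that all entries of $\widehat{\mathbf v}-\mathbf v$ and $\widehat{\mathbf M}-\mathbf M$ are at most $\epsilon h_H\phi(h_K)$ in absolute value, with $\epsilon\le c$. Then (5) is within $C(h_K^a+h_H^b+\epsilon)$ of $h(\theta,y,x)$.*

## 4. Optimal rates of uniform convergence

Let $\mathcal H=L^2[0,1]$, $e_0=1$ and $e_j(t)=\sqrt2\cos(\pi jt)$. We normalize the indices by $\langle\theta,e_0\rangle=1$, as in [11], and consider subsets Θ of
$$\Theta_0=\{\theta:\langle\theta,e_0\rangle=1,\ \|\theta-e_0\|\le1\}.$$
The Sobolev ball of order s > 0 is
$$
\Theta_s=\Big\{e_0+\sum_{j\ge1}\theta_je_j:\ \sum_{j\ge1}j^{2s}\theta_j^2\le1\Big\}.
$$
Take $S_{\mathbb R}=[1,2]$, any $S_{\mathcal H}$ with $0\in S_{\mathcal H}\subset\{\|x\|\le1/8\}$, $\phi(\eta)=\min(\eta,1)$ and γ = 1.

The measurements follow (3). Given $\mathcal F_{j-1}$, the time $t_j$ is uniform on [0,1]. Given $\mathcal F_{j-1}$ and $t_j$, the value $\widetilde X_j$ has mean $X(t_j)$ and second moment at most $L^2$. Define
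$$\mathcal R_{n,m}(\Theta)=\inf_{\widetilde h}\ \sup\ \mathbb E^*\|\widetilde h-h\|_\infty .$$
The infimum is over all estimators, possibly randomized. The supremum is over all such models that satisfy (H1)–(H4) with $\Theta_{\mathcal H}=\Theta$. Throughout this section $L\ge L_0$, a sufficiently large constant depending on a and b.

**Theorem 4.1.** *For all $a,b,s>0$, $n\ge6$ and $1\le m\le\infty$,*
$$c\,\rho_{n,m}^a\le\mathcal R_{n,m}(\Theta_s)\le C\,\rho_{n,m}^a,$$
*where $\rho_{n,m}$ is given by (2) and $\rho_{n,\infty}=n^{-1/\alpha}$. The lower bound holds even if G is any known distribution function with $G(1/2)\ge1/2$.*

**Corollary 4.2.** *Over $\Theta_s$, the minimax risk tends to zero if and only if $m\to\infty$. It has the complete-curve order $n^{-a/\alpha}$ if and only if*
$$\liminf_{n\to\infty}\ m\,n^{-\max(2,\beta-\alpha)/\alpha}>0 .$$

This follows by comparing each term of (2) with the first. The next result shows that no finite number of measurements suffices for all compact sets of indices.

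**Proposition 4.3.** *Every compact $\Theta\subset\Theta_0$ satisfies $\mathcal R_{n,\infty}(\Theta)\le Cn^{-a/(2a+3+a/b)}$. However, for any finite integers $m_n$ and any positive $\delta_n\to0$, there is a compact $\Theta\subset\Theta_0$ with $\mathcal R_{n,m_n}(\Theta)\ge\delta_n$ for all large n.*

These results rest on three further lemmas. The first keeps the high frequencies of θ from being multiplied in full by the factor $e^{C_0\tau}$.

**Lemma 4.4.** *Let m < ∞. Suppose that every index lies within r of some $\nu+Az+A_1z_1$, where $\nu\in\mathcal N$, $|z|,|z_1|\le1$, and $A_1:\mathbb R^{d_1}\to\mathcal H$ is linear with $\|A_1\|\le\sigma$ and $0<\sigma\le h_K$. Compute λ from $\mathcal N$ and A alone. Then Theorem 3.2 holds for another estimator, with $\epsilon_n$ replaced by*
$$
\epsilon_n'=\frac r{h_K}+\frac{\sigma^2}{h_K^2}+\frac{\|A_1\|_{HS}}{h_K\sqrt{mnh_H\phi(h_K)}}+e^{C_0\tau}\left(\lambda+\frac\sigma{h_K\sqrt{m\phi(h_K)}}\right).
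$$

From now on, h without arguments denotes a bandwidth in (0,1].

**Lemma 4.5.** *Let D be the largest odd integer not exceeding 1/h. Put $\chi=e^{-D^2/2m}\mathbf 1_{\{D\le m\}}$, so that χ = 1 for m = ∞. If $nh^\alpha\chi\le1$, then $\mathcal R_{n,m}(\Theta_s)\ge ch^a$.*

**Lemma 4.6.** *Let $k_1$ be a fixed nonzero function supported in [0,1], with $|k_1|\le1$ and $\int k_1=0$. For $\omega\in\{\pm1\}^J$, put $v_\omega(t)=\sum_{j\le J}\omega_jk_1(Jt-j+1)$. Suppose that $\Theta\subset\Theta_0$ contains all $e_0+c_1h^{a+1}v_\omega$, and that $|\langle v_\omega,\theta\rangle|\le2h^{a+1}$ for all ω and $\theta\in\Theta$. If $J\ge nmh^{1+a/b}$, then $\mathcal R_{n,m}(\Theta)\ge ch^a$, where c may also depend on $k_1$ and $c_1>0$.*

*Proof of Theorem 4.1.* Put $\ell=\log(e+n^{2/\alpha}/m)$ and $\alpha_0=2a+1+a/b$.

*Upper bound.* Take $h_K=h=C_1\rho_{n,m}$ and $h_H=h^{a/b}$, with $C_1\ge2q$ large. The hazard lies in [0,L], so the estimator 0 suffices unless h is small. For small h, we clip the estimator to [0,L] and need only show that $\epsilon_n$ or $\epsilon'_n$ is at most $Ch^a$.

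Since $\tau\le\ell/C_1^2$, for any prescribed $\eta\in(0,1/4]$ we can choose $C_1$ so that

$$
(1+\tau)e^{2C_0\tau}\le e^{\eta\ell}\le Cn^{2\eta}. \tag{6}
$$

Moreover $n^{-1/\alpha}/h\le Ce^{-\ell/4}$. Indeed, if $m\ge n^{2/\alpha}$ then $\ell\le2$. Otherwise $n^{-1/\alpha}/h\le n^{-1/\alpha}\sqrt{m\ell}\le2\sqrt\ell\,e^{-\ell/2}$.

Let $J_0=\lceil h^{-2/(2s+1)}\rceil$ and $J_2=\lceil h^{-(a+1)/s}\rceil$. The ellipsoid formed by the coordinates $1,\dots,J_0$ of $\Theta_s$ contains the ball of radius $J_0^{-s}$. By comparison of volumes, it has a $J_0^{-s}$-net of size at most $3^{J_0}(J_0^{J_0}/J_0!)^s\le e^{CJ_0}$. Let $\mathcal N$ be this net translated by $e_0$.

For $J_0\le J\le J_2$, let A be diagonal with entries $\sqrt2\max(j,J_0)^{-s}$, $j\le J$. This covers $\Theta_s$ with $r=J^{-s}$, and $\|A\|^2/h^2\le2J_0$. Since $(\log n+J_0)/(nh^{\alpha_0})\le Cn^{-1/\alpha}/h$, we obtain

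$$
\frac{\lambda^2}{h^{2a}}\le C\begin{cases}(1+\tau)e^{-\ell/4},& s\ge1/2\text{ or }m=\infty,\\[1mm] e^{-\ell/4}+\dfrac{(J/J_2)^{1-2s}}{nmh^\beta},& s<1/2,\ m<\infty.\end{cases} \tag{7}
$$

Here we used $\sum_{j\le J}j^{-2s}\le CJ_0$ for $s\ge1/2$, and $\sum_{j\le J}j^{-2s}\le CJ^{1-2s}$ for $s<1/2$.

In the first case, take $J=J_2$. Then (6) and (7) give $\epsilon_n\le Ch^a$. The same choice works in the second case when $h\ge n^{-1/(2\beta)}$, because then $nmh^\beta\ge n^{1/2}$.

It remains to treat $s<1/2$, $m<\infty$ and $h<n^{-1/(2\beta)}$. Apply Lemma 4.4 with
$$\varepsilon=\min(a/2,1/4),\qquad \sigma=h^{a+1-\varepsilon},\qquad J=\lceil\sigma^{-1/s}\rceil,\qquad r=J_2^{-s},$$
and with $A_1$ diagonal with entries $j^{-s}$, $J<j\le J_2$. The first three terms of $\epsilon_n'$ are $O(h^a)$; for the third, use $nmh^\beta\ge1$. The square of the last term, divided by $h^{2a}$, is at most
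$$Ce^{2C_0\tau}\big(e^{-\ell/4}+h^{\varepsilon(1-2s)/s}+\tau h^{1/2}\big).$$
By (6) and $n^{2\eta}\le h^{-4\beta\eta}$, this is bounded once η is small enough.

*Lower bound.* We have $D>1/(3h)$. Lemma 4.5 therefore applies to $h=n^{-1/\alpha}$ and, for finite m, to $h=1/(3m)$. It also applies to $h=(9\alpha m\ell)^{-1/2}$, for which $nh^\alpha\le e^{\alpha\ell/2}$ and $\chi\le e^{-\alpha\ell/2}$. This gives three of the four terms.

If $s\ge1/2$, then $\beta\le\alpha+2$. In that case $(nm)^{-1/\beta}$ is at most $n^{-1/\alpha}$ when $m\ge n^{2/\alpha}$. Otherwise it is at most $m^{-1/2}(m/n^{2/\alpha})^{\alpha/(2\alpha+4)}\le C(m\ell)^{-1/2}$. So nothing more is needed.

If $s<1/2$, take $h=(nm)^{-1/\beta}$, $J=\lceil h^{-(a+1)/s}\rceil$ and a smooth $k_1$ in Lemma 4.6. Write $\|v\|_t^2=\sum_{j\ge1}j^{2t}\langle v,e_j\rangle^2$. Then $\|v_\omega\|\le1$, and
$$\|v_\omega\|_1=\|v_\omega'\|/\pi\le CJ,\qquad \|v_\omega\|_{-1}=\pi\Big\|\int_0^\cdot v_\omega\Big\|\le\pi/J.$$
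Hölder's inequality gives $\|v_\omega\|_s\le Ch^{-a-1}$ and $\|v_\omega\|_{-s}\le2h^{a+1}$. These bounds verify the hypotheses of the lemma for $\Theta_s$. □

*Proof of Proposition 4.3.* For the first claim, use Theorem 3.2 with $\mathcal N=\{e_0\}$ and with A an isometry onto a subspace large enough that $r\le h_K^{a+1}$. Take $h_K=n^{-1/(2a+3+a/b)}$ and $h_H=h_K^{a/b}$, and clip as above.

For the second, let $k_1$ be the Haar wavelet and $h_n=\min(1,\delta_n^{1/(2a)})$. Let $J_n\ge nm_n$ be strictly increasing powers of 2. Let Θ consist of $e_0$ and all the points $e_0+h_n^{a+1}v_\omega$, $\omega\in\{\pm1\}^{J_n}$, $n\ge6$. This set is compact. Different Haar levels are orthogonal, so Lemma 4.6 applies for each n and gives $\mathcal R_{n,m_n}(\Theta)\ge c\min(1,\sqrt{\delta_n})$. □

## 5. Illustration of the rates

For $\Theta_s$, the covering number in (1) satisfies $\log d_n^\Theta\ge c(n/\log n)^{1/s}$. Condition (U5)(i) of [16] therefore fails for $s\le1$. For s > 1, the best exponent that (1) can give is $a(1-1/s)/\alpha_0$, which is smaller than $a/\alpha$. In this comparison we disregard conditions (U4)(iii) and (U5)(iii) of [16], which as printed exclude polynomial rates.

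The table shows the case a = b = 1.

| s | Best rate from (1), up to logarithms | Minimax rate, complete curves | Order of m necessary and sufficient for it |
|---|---|---|---|
| 2 | $n^{-1/8}$ | $n^{-5/22}$ | $n^{5/11}$ |
| 1 | none | $n^{-3/14}$ | $n^{3/7}$ |
| 1/4 | none | $n^{-3/16}$ | $n^{7/8}$ |
| 1/10 | none | $n^{-3/17}$ | $n^{49/17}$ |

For $s\ge(\sqrt{17}-1)/8$, it is enough that the noise level $m^{-1/2}$ be of the order of the bandwidth. For smaller s, the second term of (2) takes over, and one may need far more measurements per curve than curves.

## 6. Proofs of technical lemmas

We abbreviate $h=h_K$ and $\phi=\phi(h_K)$. We begin with the inequality of [5, 6], whose short proof we recall.

**Lemma 6.1.** *Let $O_1,\dots,O_n$ be i.i.d., let $f_\xi(O)$ be real, jointly measurable and square integrable for each ξ, and let π be a probability measure on the parameters ξ. Fix $\lambda,t>0$. With probability at least $1-2e^{-t}$, for all probability measures Q for which the right side is finite,*
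$$
\left|\frac1{n\lambda}\sum_l\int\psi(\lambda f_\xi(O_l))\,dQ-\int Ef_\xi\,dQ\right|\le\frac\lambda2\int Ef_\xi^2\,dQ+\frac{\mathrm{KL}(Q,\pi)+t}{n\lambda}.
$$

*Proof.* Put $S_\xi=\sum_l\psi(\lambda f_\xi(O_l))-n\lambda Ef_\xi-n\lambda^2Ef_\xi^2/2$. Since $e^{\psi(v)}\le1+v+v^2/2$, we have $E\int e^{S_\xi}d\pi\le1$. Apply Markov's inequality and $\int S_\xi\,dQ\le\mathrm{KL}(Q,\pi)+\log\int e^{S_\xi}d\pi$. Then repeat with $-f$. □

*Proof of Lemma 3.5.* Let v be real with $|v|\le1/2$, and let $\eta\in\mathbb C$.

If $|\eta|\le1/4$, then $|\operatorname{Im}\arcsin(v+\eta)|\le2|\eta|$, and $T_D=\pm\sin(D\arcsin)$. If $|\eta|>1/4$, factoring $T_D$ over its zeros gives $|T_D(v+\eta)|\le(3+2|\eta|)^D$. In both cases $|T_D(v+\eta)|\le e^{14D|\eta|}$.

Hence the numerator in (4), evaluated at $z+\zeta$, is at most $e^{|\zeta|}$ in modulus. Use this directly when $|z+\zeta|\ge1$, and through the maximum principle otherwise. The ratio in (4) is then at most
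$$\frac{Ce^{|\zeta|}}{1+|z+\zeta|}\le\frac{Ce^{2|\zeta|}}{1+|z|}.$$
Thus $|P_i(z+\zeta)|\le C(1+|z|)^{i-2q}e^{C|\zeta|}$. The choice of q and Cauchy's inequality on a circle of radius j give the upper bounds on $P_i$. The lower bound on K follows from $\sin t\ge2t/\pi$ on $[0,\pi/2]$ and $D>1/(3h)$.

Since $|U-u|\le2L^2$, (H2) gives $\phi(\eta)\ge c\eta^\gamma$ for $\eta\le1$. With (H3), this yields $\mu\ge G(y)(1-F(y))\ge c$. Summing over dyadic shells and using (H2) gives $\mathbb Ew(Z)\le C\phi$. This also settles the marks $R_j$, since $|R_j|\le h_H$.

For $N_j$, split according to whether $|U-u|\le1/L$. On this event, the conditional density is bounded on I by (H4), and the contribution is at most $Ch_H\mathbb Ew(Z)$. On the complement, $w(Z)\le Ch^\gamma\le C\phi$, and $\mathbb P(Y\in I)\le Lh_H$. □

*Proof of Lemma 3.6.* First let m < ∞. Fix a complex ϑ and put
$$Z_\vartheta=\frac{\langle X,\vartheta\rangle-u'}{h},\qquad \eta_l=\frac{W_l(\vartheta)-\langle X,\vartheta\rangle}{h}.$$
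A symmetric multi-affine polynomial is determined by its restriction to the diagonal. Therefore

$$
\widehat P(\vartheta,u')=\sum_j\frac{P^{(j)}(Z_\vartheta)}{j!}\binom mj^{-1}\Sigma_j(\eta_1,\dots,\eta_m). \tag{8}
$$

The $\eta_l$ are martingale differences with conditional variances at most $\varkappa=L^2\|\vartheta\|^2/h^2$. This remains true under $\mathbb P^*$, because $\{T\le Y\}\in\mathcal F_0$.

For $j\ge1$, the sequence $\Sigma_j(\eta_1,\dots,\eta_l)$ is a centred martingale in l, with increments $\eta_l\Sigma_{j-1}(\eta_1,\dots,\eta_{l-1})$. By induction,
$$\mathbb E^*\big[|\Sigma_j(\eta_1,\dots,\eta_m)|^2\,\big|\,\mathcal F_0\big]\le\varkappa^j\binom mj .$$
So $\mathbb E^*[\widehat P|\mathcal F_0]=P(Z_\vartheta)$.

Put $\zeta=Z_\vartheta-Z$. Minkowski's inequality in (8), Lemma 3.5 and $\binom mj\ge(m/j)^j$ give

$$
\mathbb E^*\big[|\widehat P|^2\big|\mathcal F_0\big]^{1/2}\le Cw(Z)e^{C|\zeta|}\sum_{j\ge0}\Big(\frac{C\varkappa}{mj}\Big)^{j/2}\le Cw(Z)e^{C|\zeta|}e^{C\varkappa/m}. \tag{9}
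$$

The last step uses the Cauchy–Schwarz inequality with weights $2^{-j/2}$, and $j^j\ge j!$. For m = ∞, (9) holds without the last factor.

Now let $\vartheta=\theta'+\kappa^{-1/2}Ag$. The event on which g is conditioned has probability at least 1/2. It is also invariant under $g\mapsto e^{\mathrm it}g$. The mean value property of polynomials therefore gives

$$
E_gP(Z_\vartheta)=P(Z_{\theta'}). \tag{10}
$$

By the definition of κ, we have $\|\vartheta\|^2\le C+8mh^2$, so $\varkappa/m\le C(1+\tau)$. Also $|Z_{\theta'}-Z|\le C$. Before conditioning, the real and imaginary parts of $\langle X,Ag\rangle/(h\sqrt\kappa)$ are centred Gaussian with variance at most $L^2$. Hence $E_ge^{C|\zeta|}$ is bounded by a constant.

Apply Lemma 6.1 to $f_\xi=V\operatorname{Re}\widehat P(\nu+A\xi,u')$, $\xi\in\mathbb C^d$. Take $\pi=N(0,\kappa^{-1}I_{2d})$, and let Q be the law of $z+\kappa^{-1/2}g$. By the symmetry of g,
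$$\mathrm{KL}(Q,\pi)\le\log2+\kappa/2.$$
By (9), (10), Lemma 3.5 and $|V|\le1$,
$$
\int\mathbb E^*f_\xi\,dQ=\Phi(P,V;\theta',u'),\qquad \int\mathbb E^*f_\xi^2\,dQ\le Ce^{C_0\tau}h_H\phi .
$$
There are at most $Cn^2$ grid points $u'$ and $Cn$ cells. Take $t=\log|\mathcal N|+6\log n\le6\kappa$ and use a union bound. Since $\kappa/(n\lambda)=\lambda h_H\phi$, the lemma follows. □

*Proof of Lemma 3.7.* Because T is independent of $(X,Y)$, for bounded φ₀ vanishing outside $|U-u|\le1/L$ we have

$$
\mathbb E^*[\varphi_0(Z)N_j]=\mu^{-1}\mathbb E\Big[\varphi_0(Z)\int_I\iota^jG(t)f_\theta(t|U)\,dt\Big]. \tag{11}
$$

The same identity holds for $R_j$, with $1-F_\theta$ in place of $f_\theta$.

We first bound $\mathbf M$ from below. Let $\mathbf c$ be the coefficient vector of a polynomial $c(z,t)$. By $K\ge0$, Lemma 3.5 and (H3),
$$\mathbf c^\top\mathbf M\mathbf c\ge c\,h_H\,\mathbb E\Big[\mathbf 1_{\{|Z|\le1\}}\int_0^1c(Z,t)^2dt\Big].$$
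For $a\le1$, (H2) bounds this below by $c\,h_H\phi|\mathbf c|^2$.

For a > 1, consider the annuli $\varsigma^{2l+1}<|z|\le\varsigma^{2l}$, $0\le l<a$. They are separated by a constant, and by (H2) each contains Z with probability at least $c\phi$. By Lagrange interpolation, a polynomial of degree less than a is bounded below in modulus, throughout at least one annulus, by c times its coefficient norm. Apply this for each t and integrate. In both cases,

$$
\lambda_{\min}(\mathbf M)\ge c\,h_H\phi. \tag{12}
$$

Next write the polynomial of (H4) as $p(hz,t-y)=\sum\mathbf p_{(i,j)}z^i\iota(t)^j$. Then $|\mathbf p|\le C$ and $\sum_j\mathbf p_{(0,j)}\iota(y)^j=h(\theta,y,x)$. Moreover,
$$
(\mathbf v-\mathbf M\mathbf p)_{(i,j)}=\mathbb E^*\Big[P_i(Z)\Big\{N_j-\int_I\iota^j\,p(U-u,t-y)\mathbf 1_{\{T\le t\le Y\}}dt\Big\}\Big].
$$
By (11) and (H4), the event $|U-u|\le1/L$ contributes at most
$$Ch_H\mathbb E\big[|P_i(Z)|(h^a|Z|^a+h_H^b)\big]\le Ch_H\phi\,(h^a+h_H^b).$$
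On the complement, $|P_i(Z)|\le Ch^{a+\gamma}\le Ch^a\phi$, and the term in braces has absolute mean at most $Ch_H$.

Finally, for small ε, (12) gives $\|\widehat{\mathbf M}^{-1}\|\le C/(h_H\phi)$. The result follows from
$$\widehat{\mathbf M}^{-1}\widehat{\mathbf v}-\mathbf p=\widehat{\mathbf M}^{-1}(\widehat{\mathbf v}-\widehat{\mathbf M}\mathbf p).\qquad\square$$

*Proof of Proposition 3.4.* Let $y_1=\max S_{\mathbb R}$ and $\Omega=\mu\mathbf 1_{\{T\le y_1\}}/G(Y\wedge y_1)$. Then $\mathbb E^*[\Omega\varphi_0(X,Y)]=\mathbb E\varphi_0(X,Y)$ for bounded φ₀.

Let $F^*(t)=\mathbb P^*(Y\le t)$ and $C^*(t)=\mathbb P^*(T\le t\le Y)=G(t)(1-F(t))/\mu$. On $[a_F\wedge y_1,y_1]$ we have $C^*\ge c$ and, as in [22],
$$\frac\mu{G(t)}=\frac1{C^*(t)}\exp\Big(-\int_{-\infty}^t\frac{dF^*}{C^*}\Big).$$
Define $\widehat\Omega$ by substituting the empirical versions of $F^*$ and $C^*$ from the first half of the sample, with value 0 if a denominator vanishes.

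The function $C^*$ is a difference of two distribution functions. The inequality $\mathbb P(\sup|F_n-F|>t)\le2e^{-2nt^2}$ of [15] thus shows that both empirical versions have uniform error at most $C\sqrt{\log n/n}$, with probability at least $1-Cn^{-2}$. Since $1/C^*$ has bounded variation on the interval, integration by parts gives $|\widehat\Omega-\Omega|\le C\sqrt{\log n/n}$.

Condition on the first half. On the second half, use (5) with j = 0 only, with $h_H$ replaced by 1 in λ, and with the marks
$$N_0=\widehat\Omega\,\mathbf 1_{\{Y\le y'\}},\qquad R_0=\widehat\Omega .$$
Here $y'$ is a point nearest to y in an $n^{-2}$-net of $S_{\mathbb R}$. These marks are bounded, so the proof of Lemma 3.6 applies with $h_H$ replaced by 1.

Replacing $(\widehat\Omega,y')$ by $(\Omega,y)$ changes the moments by at most $C\phi\sqrt{\log n/n}+Cn^{-2}$. The resulting moments are $\mathbb E[P_i(Z)F_\theta(y|U)]$ and $\mathbb EP_{i+i'}(Z)$. The proof of Lemma 3.7, with (H5) in place of (H4), gives the bound for $\widehat F$. Finally, set $\widehat f=\widehat h(1-\widehat F)$. □

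*Proof of Lemma 4.4.* Split the sample into two halves. Attach to each individual of the first half an independent Bernoulli($h_H$) variable B. For a cell I, *select* the individuals of the first half with $Y\in I$ or B = 1. Since $nh_H\ge c\log n$, Chernoff's bound shows that at most $Cnh_H$ are selected for each cell, with probability at least $1-Cn^{-2}$.

Put $\overline W=m^{-1}\sum_jW_j$. Let Π be the orthogonal projector of $\mathbb R^{d_1}$ onto the span of the vectors representing the forms $\overline W_l\circ A_1$, for l selected.

On the second half, compute $\widehat\Phi$ with the map $\sqrt2(A,A_1\Pi)$ at the point $\theta''=\theta'+A_1\Pi z_1$, where $\theta'=\nu+Az$. Both $\theta'$ and $\theta''$ are within $2h$ of θ, and $\|A_1\Pi\|_{HS}^2\le C\sigma^2nh_H$. Conditionally on the first half, Lemma 3.6 gives

$$
|\widehat\Phi(\theta'',u')-\Phi(\theta'',u')|\le Ce^{C_0\tau}\Big(\lambda+\frac\sigma{h\sqrt{m\phi}}\Big)h_H\phi. \tag{13}
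$$

Put $v=z_1-\Pi z_1$. Taylor expansion at $\theta'$ and Lemma 3.5 give

$$
\Phi(\theta,u)-\Phi(\theta'',u')=\frac1h\,\mathbb E^*\big[VP'(Z_{\theta'})\langle X,A_1v\rangle\big]+O\Big(\frac rh+\frac1n+\frac{\sigma^2}{h^2}\Big)h_H\phi. \tag{14}
$$

We bound the linear term by applying Lemma 6.1, on the first half, to a function of the *unobserved* curves. Put $\widetilde V=V$ if $V=N_j$, and $\widetilde V=BV/h_H$ if $V=R_j$. Then $\widetilde V$ has conditional mean V, vanishes for unselected individuals, and satisfies $\mathbb E^*[w(Z)\widetilde V^2]\le Ch_H\phi$. Define
$$
f_{\xi,\xi_1}=\sigma^{-1}\widetilde V\,\operatorname{Re}P'(Z_{\nu+A\xi})\,\overline W(A_1\xi_1),\qquad
\kappa_1=\kappa+\frac{\|A_1\|_{HS}^2}{m\sigma^2},\qquad \lambda_1=\sqrt{\frac{\kappa_1}{nh_H\phi}} .
$$
For ξ, use the measures π and Q from the proof of Lemma 3.6. For $\xi_1$, use independently $N(0,\kappa_1^{-1}I)$ and $N(v,\kappa_1^{-1}I)$. The choice of v may depend on the data, since Lemma 6.1 holds for all Q simultaneously. The total divergence is at most $C\kappa_1$.

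By (H1),
$$\mathbb E^*[\overline W(A_1\xi_1)^2|\mathcal F_0]\le\langle X,A_1\xi_1\rangle^2+L^2\|A_1\xi_1\|^2/m .$$
The average of the right side over $\xi_1$ is at most $C\sigma^2$. Hence $\int\mathbb E^*f^2\,dQ\le Ch_H\phi$. By (10) applied to $P'$, the integral $\int\mathbb E^*f\,dQ$ equals $\sigma^{-1}$ times the expectation in (14).

The empirical term in Lemma 6.1 is exactly zero. Indeed, for each individual either $\widetilde V_l=0$ or $\overline W_l(A_1v)=0$. In the second case $\overline W_l(A_1\xi_1)$ is symmetric and independent of ξ, and ψ is odd.

Use Lemma 6.1 with $\lambda_1$ and the same union bound as before. The linear term in (14) is at most
$$
C\frac\sigma h\lambda_1h_H\phi\le C\Big(\lambda+\frac{\|A_1\|_{HS}}{h\sqrt{mnh_H\phi}}\Big)h_H\phi .
$$
Combine this with (13), (14) and Lemma 3.7. □

Both lower bounds use the following reduction. Let $h_H=h^{a/b}$. Let k be one of two fixed smooth functions supported in [0,1] with $|k|\le1$ and $k(1/2)=1$; the first has integral zero and the second is nonnegative. Write $k_h(y)=k((y-1)/h_H)$, and let $d(\omega,\omega')$ be the Hamming distance. Fix G with $G(1/2)\ge1/2$.

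**Lemma 6.2.** *Consider models indexed by $\omega\in\{\pm1\}^J$ that follow the sampling scheme of Section 4 and (H1), with Y standard exponential. Suppose that:*

*(i) for each $\theta\in\Theta$, the density of $(\langle X,\theta\rangle,Y)$ on $[-1/2,1/2]\times(0,\infty)$ is*
$$\tfrac12\{e^{-y}+\Delta_\theta^\omega(v)k_h(y)\},$$
*where $|\partial_v^i\Delta^\omega_\theta|\le e^{-3}h^{a-i}/2$ for $0\le i\le\lceil\max(a,b)\rceil$;*

*(ii) for each ω there is $\theta\in\Theta$ such that $|\Delta_\theta^\omega(0)-\Delta_\theta^{\omega'}(0)|\ge ch^ad(\omega,\omega')/J$ for all $\omega'$;*

*(iii) when $d(\omega,\omega')=1$, the squared Hellinger distance for one untruncated individual is at most $1/(20n)$.*

*Then $\mathcal R_{n,m}(\Theta)\ge c'h^a$.*

*Proof.* We have $|\langle x,\theta\rangle|\le1/4$, and the density of the index lies in [1/4,1] on [−1/2,1/2]. Conditions (H2) and (H3) follow for large L. The hazard is

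$$
h_\theta(y|v)=\frac{e^{-y}+\Delta(v)k_h(y)}{e^{-y}+\Delta(v)\int_y^\infty k_h}. \tag{15}
$$

For $y\in[3/4,9/4]$ and $i+j\le\lceil\max(a,b)\rceil$, we get
$$|\partial_v^i\partial_y^j(h_\theta-1)|\le Ch^{a-i}h_H^{-j}=C(h^a)^{1-i/a-j/b}.$$
Let p be the Taylor polynomial formed by the monomials with $i/a+j/b<1$. Its coefficients are bounded.

Put $\varrho=(|v|^a+|t|^b)/h^a$ for an increment $(v,t)$. The derivative bound shows that the Taylor term of order $(i,j)$ in $h_\theta-1$ is at most $Ch^a\varrho^{i/a+j/b}$. If $\varrho\le1$, Taylor's formula bounds the remainder by $Ch^a\varrho$. If $\varrho>1$, bound $h_\theta-1$ and $p-1$ separately to get the same result. This proves (H4).

At $y=1+h_H/2$, the derivative of (15) with respect to Δ is at least c. So by (ii), the hazards of the models ω and ω′ are at distance at least $ch^ad(\omega,\omega')/J$, on a finite set of arguments.

Conditioning on $T\le Y$ multiplies a squared Hellinger distance by at most $4/\mu\le8\sqrt e<20$. Neighbouring n-samples are therefore at squared Hellinger distance at most 1. Assouad's lemma [20, Theorem 2.12] then gives $\max_\omega\mathbb E^*d(\widehat\omega,\omega)\ge cJ$ for every estimator $\widehat\omega$. Apply this to the model nearest to $\widetilde h$. □

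In the two constructions below, $U_0$ is uniform on [−1,1] and $c_0>0$ is a small constant.

*Proof of Lemma 4.5.* For $v=\sin t$ with $|t|\le\pi/2$, put
$$\Gamma(v)=\frac{\sin Dt}{D\sin t}\,\sin2Dt .$$
This function is odd. We need four further properties.

1. $|\Gamma(v)|\le\min(1,1/(D|v|))$, so $\mathbb E\Gamma(U_0)^2\le Ch$.
2. As a function of t, Γ is a trigonometric polynomial of degree less than 3D. Bernstein's inequality gives $|\Gamma^{(i)}|\le Ch^{-i}$ on [−3/4,3/4].
3. $\Gamma(v)\ge cv/h$ for $0\le v\le h/8$.
4. Γ is orthogonal in $L^2[-1,1]$ to all polynomials of degree less than D. Indeed, its first factor is a polynomial in v of degree D − 1. Its second factor is $\pm\sqrt{1-v^2}$ times the Chebyshev polynomial of the second kind of degree 2D − 1.

Let $J=\lceil h^{-2/(2s+1)}\rceil$. Let Λ be uniform on $\{1,\dots,J\}$ and ξ a uniform sign, with $U_0,\Lambda,\xi$ independent. Set $X=U_0e_0+\xi e_\Lambda/8$. With $\int k=0$, give Y the conditional density
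$$e^{-y}+c_0h^a\omega_\Lambda\xi\,\Gamma(U_0)k_h(y),\qquad y>0 .$$
Then
$$
\Delta_\theta^\omega(v)=\frac{c_0h^a}{2J}\sum_{j\le J}\omega_j\big\{\Gamma(v-\theta_j/8)-\Gamma(v+\theta_j/8)\big\},
$$
so (i) holds by property 2.

The index $\theta=e_0+J^{-s-1/2}\sum_{j\le J}\omega_je_j$ belongs to $\Theta_s$, and $ch\le J^{-s-1/2}\le h$. For this index, the difference in (ii) is $2c_0h^a\Gamma(J^{-s-1/2}/8)\,d(\omega,\omega')/J$. So (ii) holds by property 3.

For finite m, let $\widetilde X_j=B_j+\xi e_\Lambda(t_j)/8$, where the $B_j$ are conditionally independent signs with mean $U_0$. Let S count the positive $B_j$. The data are a randomization, not depending on ω, of $(S,\Lambda,\xi,Y,T)$. The squared Hellinger distance between neighbours is therefore at most

$$
Cc_0^2\,h^{2a}h_HJ^{-1}\;\mathbb E\big[\mathbb E(\Gamma(U_0)|S)^2\big]. \tag{16}
$$

For m = ∞, the same bound holds with S replaced by $U_0$.

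The operator $\varphi_0\mapsto\mathbb E[\mathbb E(\varphi_0(U_0)|S)\,|\,U_0]$ is the Bernstein–Durrmeyer operator [9]. It is self-adjoint. With $p_0=(1+U_0)/2$, we have
$$\mathbb E(p_0^j|S)=\prod_{i\le j}\frac{S+i}{m+1+i}.$$
Hence the operator preserves the polynomials of degree at most j, for each j. Its eigenfunctions are thus the Legendre polynomials, and comparison of leading coefficients gives the eigenvalues
$$\prod_{i\le j}\frac{m+1-i}{m+1+i}\le e^{-j^2/2m}\mathbf 1_{\{j\le m\}} .$$
By properties 1 and 4, the last expectation in (16) is at most $Ch\chi$. So (16) is at most $Cc_0^2h^\alpha\chi\le Cc_0^2/n$, which gives (iii). □

*Proof of Lemma 4.6.* Let Y be standard exponential and independent of $U_0$, and take $k\ge0$. Let $\varphi_1$ be smooth, supported in [−1,1], with $0\le\varphi_1\le1$ and $\varphi_1(z)=1/2+z$ for $|z|\le1/4$. Let $\xi\in\{0,1\}$ satisfy
$$\mathbb P(\xi=1|U_0,Y)=c_0\,\varphi_1(U_0/h)\,e^Yk_h(Y).$$
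Set $X=U_0e_0+\xi v_\omega/8$, and let the errors in (3) be independent standard normal.

With $\eta=\langle v_\omega,\theta\rangle/8$, we have $|\eta|\le h^{a+1}/4$ and
$$\Delta_\theta^\omega(v)=c_0\big\{\varphi_1((v-\eta)/h)-\varphi_1(v/h)\big\}.$$
This gives (i), and also $\Delta_\theta^\omega(0)=-c_0\eta/h$. Since
$$\langle v_\omega-v_{\omega'},v_\omega\rangle=2\|k_1\|^2d(\omega,\omega')/J,$$
the index $e_0+c_1h^{a+1}v_\omega$ gives (ii).

The law of $(U_0,Y,\xi)$ does not depend on ω, and $\mathbb P(\xi=1)\le c_0hh_H$. For neighbouring models, each measurement contributes a Kullback–Leibler divergence of at most 1/J when ξ = 1, and none otherwise. The squared Hellinger distance is thus at most $c_0mhh_H/J\le c_0/n$, which gives (iii). □

## Conclusion

For bounded curves and independent left truncation, under (H1)–(H4), we obtained a uniform rate for the conditional hazard that improves (1) and allows each curve to be measured only finitely often. In the setting of Section 4, we found the minimax order over Sobolev balls for all n and m, and hence the exact sampling requirement. Optimality is proved for the hazard only. The tuning uses the smoothness parameters and the order of φ, and we have not studied adaptation, computation or unbounded curves.

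## References

[1] S. Attaoui, B. Bentata, S. Bouzebda and A. Laksaci, *The strong consistency and asymptotic normality of the kernel estimator type in functional single index model in presence of censored data*, AIMS Math. **9** (2024), 7340–7371.

[2] D. Aurouet and V. Patilea, *Continuously updated estimation of conditional hazard functions*, arXiv:2503.08356 (2025).

[3] O. Belabbaci, A. Rabhi and S. Soltani, *Strong uniform consistency of hazard function with functional explicatory variable in single functional index model under censored data*, Appl. Appl. Math. **10** (2015), 114–138.

[4] T. T. Cai and M. Yuan, *Optimal estimation of the mean function based on discretely sampled functional data: phase transition*, Ann. Statist. **39** (2011), 2330–2355.

[5] O. Catoni, *Challenging the empirical mean and empirical variance: a deviation study*, Ann. Inst. H. Poincaré Probab. Statist. **48** (2012), 1148–1185.

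[6] O. Catoni and I. Giulini, *Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression*, arXiv:1712.02747 (2017).

[7] D. Chen, P. Hall and H.-G. Müller, *Single and multiple index functional regression models with nonparametric link*, Ann. Statist. **39** (2011), 1720–1747.

[8] A. Delaigle, P. Hall and A. Meister, *On deconvolution with repeated measurements*, Ann. Statist. **36** (2008), 665–685.

[9] M.-M. Derriennic, *Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés*, J. Approx. Theory **31** (1981), 325–343.

[10] F. Ferraty, A. Laksaci, A. Tadj and P. Vieu, *Rate of uniform consistency for nonparametric estimates with functional variables*, J. Statist. Plann. Inference **140** (2010), 335–352.

[11] F. Ferraty, A. Peuch and P. Vieu, *Modèle à indice fonctionnel simple*, C. R. Math. Acad. Sci. Paris **336** (2003), 1025–1028.

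[12] F. Ferraty and P. Vieu, *Nonparametric Functional Data Analysis*, Springer, New York, 2006.

[13] P. R. Halmos, *The theory of unbiased estimation*, Ann. Math. Statist. **17** (1946), 34–43.

[14] J. Lee and E. H. Kennedy, *Minimax rates for learning smooth populations of parameters*, arXiv:2610.04135 (2026).

[15] P. Massart, *The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality*, Ann. Probab. **18** (1990), 1269–1283.

[16] S. Mekkaoui, A. A. Bouchentouf and A. Rabhi, *Strong uniform consistency of the conditional hazard function with functional explanatory variable in single functional index model under randomly truncated data*, Filomat **38** (2024), 6911–6935.

[17] J. P. Nielsen, *Marker dependent kernel hazard estimation from local linear estimation*, Scand. Actuar. J. (1998), 113–124.

[18] L. A. Stefanski, *Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models*, Comm. Statist. Theory Methods **18** (1989), 4335–4358.

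[19] K. Tian, W. Kong and G. Valiant, *Learning populations of parameters*, Adv. Neural Inf. Process. Syst. **30** (2017).

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[21] R. K. Vinayak, W. Kong, G. Valiant and S. M. Kakade, *Maximum likelihood estimation for learning populations of parameters*, arXiv:1902.04553 (2019).

[22] M. Woodroofe, *Estimating a distribution function with truncated data*, Ann. Statist. **13** (1985), 163–177.

[23] S. Yan and F. Yao, *Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality*, arXiv:2608.25468 (2026).
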